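# Efficient Bandit Convex Optimization with Quadratic Losses: Beyond $d^{3/2}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider bandit optimization in $\mathbb R^d$ against an adaptive adversary whose losses are close to convex quadratics. Suggala, Ravikumar and Netrapalli (2021) gave an efficient algorithm for this problem, with regret $\tilde O(d^{11}(d+m)^5\sqrt T)$ on polytopes with $m$ facets. For exactly quadratic losses, the best known bound is now $\tilde O(d^{3/2}\sqrt T)$, inherited from general convex losses.

We give a polynomial-time algorithm whose regret on every polytope is $\tilde O(d^{11/8}\sqrt T+d^{3/4}\mathcal E)$ with high probability. Here $\mathcal E$ is the total deviation of the losses from convex quadratics. It may be arbitrarily large and is unknown to the learner. The bound depends only polylogarithmically on $m$. Given exact quadratic optimization over the action set, the same algorithm has regret $\tilde O(d^{5/4}\sqrt T+\sqrt d\,\mathcal E)$ on every convex body, and the factor $\sqrt d$ is optimal.

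The algorithm is a regularized Newton method that explores with a distribution rounded from a semidefinite relaxation. Damped Hessian estimates and bonuses attached to a few facets limit the cost of the rounding.

**Keywords:** Bandit Feedback, Quadratic Losses, Newton's Method, Semidefinite Relaxation, Mis-specification

## 1. Introduction

In bandit optimization, a learner repeatedly picks a point $y_t$ from a convex set $\mathcal X\subset\mathbb R^d$ and sees one number, the value $f_t(y_t)$ of a loss chosen by an adversary. Its goal is to keep the regret

$$\mathrm{Reg}_T=\sum_{t=1}^T f_t(y_t)-\inf_{x\in\mathcal X}\sum_{t=1}^T f_t(x)$$

small. Convex quadratics are the simplest losses for which exploration has a cost that must itself be learned. For them, Suggala et al. (2021) asked for three properties at once: efficient implementation, $\sqrt T$ regret with high probability against adaptive adversaries, and robustness to mis-specification.

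Their Theorem 6 gives regret $\tilde O(d^{11}(d+\nu)^5\sqrt T)$ when every loss is within $O(d/\sqrt T)$ of a convex quadratic. It requires a $\nu$-self-concordant barrier with an extra property, which they verify for intervals and, with $\nu=m$, for polytopes.

Algorithms for general convex losses have since overtaken this bound. Bakhtiari et al. (2026) obtain $\tilde O(d^{3/2}\sqrt T)$ in polynomial time. Treating a quadratic as a linear function of $O(d^2)$ features gives the same rate, inefficiently (Lattimore, 2024).

**This Work.** We show that a polynomial-time learner can use quadratic structure to go below $d^{3/2}$ on every polytope, while keeping all three properties. We also remove the restriction on the size of the mis-specification, and the need to know it.

**Techniques.** The learner usually plays the Newton iterate and explores only with a small probability. Ideally, it would explore with a distribution on $\mathcal X$ whose covariance is the inverse of its curvature matrix. Searching for such a distribution leads to maximizing convex quadratics over $\mathcal X$, which is NP-hard for polytopes. We settle for a covariance that is correct up to a factor $\alpha=\tilde O(\sqrt d)$.

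Used directly, so crude an approximation cancels the whole gain. Two devices reduce its cost to $\alpha^{1/4}$. First, we discard the noisiest part of the Hessian estimate, which convexity allows. Second, we express the gradient noise through $\tilde O(d)$ affine functions selected online, and pay for it with bonuses whose cost does not depend on $\alpha$.

**Paper Organization.** Sections 2–4 contain background, results and related work. Sections 5–7 describe the algorithm, its analysis and its implementation, and Section 8 concludes. Full proofs are in the appendices.

## 2. Problem Setting and Background

**Notation.** We write $\|x\|_A^2=x^\top Ax$, and $\mathbb B_r$ for the centered Euclidean ball of radius $r$. For matrices, $\|\cdot\|$ is the operator norm. For a quadratic polynomial $\phi$, let $[\phi]=\frac12\nabla^2\phi$. An affine function $h$ is identified with a vector in $\mathbb R^{d+1}$ through $h(x)=h^\top\bar x$, where $\bar x=(1,x)$. The symbol $\mathbb E_t$ conditions on everything determined before the action of round $t$ is drawn. The notation $\tilde O$ hides powers of $\log(dT/\delta)$ and, for polytopes, of $\log m$.

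**Problem Setting.** Let $\mathcal X$ be compact and convex with non-empty interior, let $T\ge2$, and let $\delta\in(0,1/2)$. In each round the adversary, knowing the entire past, chooses a measurable $f_t:\mathcal X\to[-1,1]$ and a convex quadratic $q_t:\mathcal X\to[-1,1]$. Put

$$\epsilon_t=\sup_{x\in\mathcal X}|f_t(x)-q_t(x)|,\qquad \mathcal E=\sum_{t=1}^T\epsilon_t .$$

No bound on the diameter or on Lipschitz constants is assumed. A polytope is given as $\{x:s_i(x)\ge0,\ i\le m\}$ with $s_i$ affine. We use the usual idealization that explicit convex programs, barrier minimizations and eigenvalue problems are solved exactly at polynomial cost.

### 2.1. One-point Gradient and Hessian Estimates

The following adapts the two-sample estimates of Suggala et al. (2021) to asymmetric distributions.

**Proposition 1.** *Let $q$ be quadratic. Let $z,z'$ be independent draws from a finitely supported distribution with mean zero and covariance $\Sigma\succ0$. Put $w=\Sigma^{-1}z$ and $w'=\Sigma^{-1}z'$. Then*

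$$\nabla q(\mu)=\mathbb E\Big[\big(4q(\mu+\tfrac{z+z'}2)-q(\mu+z)\big)w\Big],\qquad [q]=\mathbb E\Big[q(\mu+\tfrac{z+z'}2)\,(ww'^\top+w'w^\top)\Big].$$

### 2.2. Self Concordant Barriers

Let $R$ be a $\nu$-self-concordant barrier of $\mathcal X$. Choose affine coordinates in which $R$ is minimized at $0$ and $\nabla^2R(0)=I$, and normalize $R(0)=0$. We use these standard facts (Nesterov and Nemirovskii, 1994; Nesterov, 2018), for interior points $\mu$ and $x$.

- **(P1)** If $\|z\|_{\nabla^2R(\mu)}\le1$, then $\mu+z\in\mathcal X$.
- **(P2)** $R(x)\ge R(\mu)+\langle\nabla R(\mu),x-\mu\rangle+\omega(\|x-\mu\|_{\nabla^2R(\mu)})$, where $\omega(u)=u^2/(2+2u)$.
- **(P3)** $\mathbb B_1\subseteq\mathcal X\subseteq\mathbb B_{3\nu}$, and $R\le\nu\log\frac1{1-\theta}$ on $\theta\mathcal X$ for $0\le\theta<1$.

For a polytope we use the barrier of Lee and Sidford (2019, Theorem 3). It has $\nu=O(d\log^5m)$, and its gradient and Hessian are computable to high precision in polynomial time. For an ellipsoid we use the logarithmic barrier. For other bodies we use the universal barrier, which has $\nu=O(d)$.

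## 3. Main Results

**Theorem 2 (Approximately quadratic losses on polytopes).** *Let $\mathcal X$ be a polytope given by $m$ inequalities. There is an algorithm with inputs $\mathcal X,T,\delta$ and total running time $T\cdot\mathrm{poly}(d,m,\log(T/\delta))$ such that, with probability at least $1-\delta$,*

$$\mathrm{Reg}_T=\tilde O\big(d^{11/8}\sqrt T+d^{3/4}\mathcal E\big).$$

**Theorem 3 (General action sets).** *For every convex body $\mathcal X$ there is an algorithm with inputs $\mathcal X,T,\delta$ such that, with probability at least $1-\delta$,*

$$\mathrm{Reg}_T=\tilde O\big(d^{5/4}\sqrt T+\sqrt d\,\mathcal E\big).$$

*If $\mathcal X$ is an ellipsoid, its running time is $T\cdot\mathrm{poly}(d,\log(T/\delta))$.*

The next statement puts the coefficients of $\mathcal E$ in context. It combines two known constructions: the lower bound for mis-specified linear bandits (Lattimore et al., 2020) and the hidden spike used in oracle lower bounds for the diameter (Brieden et al., 2001).

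**Proposition 4 (Lower bounds).** *Let $N\ge T$ and $\lambda=2\log(4N)<d$. Let $1\le r\le\sqrt{d/\lambda}$ and $\epsilon r\sqrt{d/\lambda}\le1$. Consider a learner for bodies $\mathbb B_1\subseteq\mathcal X\subseteq\mathbb B_r$ that accesses $\mathcal X$ only through at most $N-T$ separation queries. On some instance with linear $q_t$ and $\epsilon_t\le\epsilon$, its regret is at least $r\sqrt{d/\lambda}\,\epsilon T$ with probability at least $1/2$.*

**Remarks.** Table 1 compares these results with earlier ones.

- At the mis-specification level $\epsilon_t=O(d/\sqrt T)$ of Suggala et al. (2021), Theorem 2 gives $\tilde O(d^{7/4}\sqrt T)$. Their extra assumption on the barrier is not needed.
- Proposition 4 with $r=1$ shows that the factor $\sqrt d$ in Theorem 3 is optimal up to logarithms.
- With $r=\sqrt{d/\lambda}$, it shows that polynomially many separation queries force a factor $\tilde\Omega(d)$ on general bodies. For example, $T=d^3$ and $\epsilon=\lambda/d$ give regret $T$, whereas $d^{11/8}\sqrt T+d^{3/4}\epsilon T=\tilde O(d^{-1/8}T)$. So Theorem 2 cannot extend to all bodies given by a separation oracle.
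- We do not prove that the exponents $11/8$ and $5/4$ are optimal. The polynomial in our running time is larger than that of Suggala et al. (2021).

| Paper | Regret, up to logarithms | Mis-specification | Polynomial time |
|---|---|---|---|
| Suggala et al. (2021) | $d^{11}(d+m)^5\sqrt T$ | $\epsilon_t=O(d/\sqrt T)$ | polytopes |
| Fokkema et al. (2024) | $d^{7/2}\sqrt T$ | $f_t$ must be convex | yes |
| Exponential weights (Lattimore, 2024) | $d^{3/2}\sqrt T$, in expectation | none | no |
| Bakhtiari et al. (2026) | $d^{3/2}\sqrt T$ | $f_t$ must be convex | yes |
| **Theorem 2** | $d^{11/8}\sqrt T+d^{3/4}\mathcal E$ | arbitrary, unknown | polytopes |
| **Theorem 3** | $d^{5/4}\sqrt T+\sqrt d\,\mathcal E$ | arbitrary, unknown | ellipsoids |

*Table 1: Guarantees that apply to adversarial convex quadratic losses.*

## 4. Related Work

For general convex losses, Bubeck et al. (2017) gave the first polynomial-time algorithm with $\mathrm{poly}(d)\sqrt T$ regret. Newton methods then reduced the exponent of $d$ to $7/2$ (Fokkema et al., 2024) and eventually to $3/2$ (Bakhtiari et al., 2026). He and Zhang (2026) develop a projection-free second-order method. Rajaraman and Han (2026) prove a lower bound with exponent $4/3$, using losses that are not quadratic.

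For quadratic losses, linear bandits give a lower bound of order $d\sqrt T$ (Dani et al., 2007). Kernelized exponential weights applies but is inefficient (Chatterji et al., 2019; Lattimore, 2024). Suggala et al. (2024) obtain expected regret $\tilde O(d^{5/2}\sqrt T)$ against oblivious adversaries, with a fast algorithm that may play outside $\mathcal X$.

Several of our tools come from earlier work.

- Negative bonuses that cancel estimation errors are due to Lee et al. (2020) and Zimmert and Lattimore (2022). Liu et al. (2024) combine a log-determinant potential with a monotone matrix bonus to obtain the factor $\sqrt d$ for linear losses with known corruption.
- Selecting affine functions by determinant doubling follows online subspace embeddings (Woodruff and Yasuda, 2022).
- Turning an approximation algorithm into either a distribution or a valid inequality follows Carr and Vempala (2002) and Garber (2017).
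- Our relaxation multiplies constraints as in Lovász and Schrijver (1991), and its random rounding is in the spirit of Nemirovski et al. (1999).
- We adapt to $\mathcal E$ by corralling (Agarwal et al., 2017), as Foster et al. (2020) do for contextual bandits.

## 5. Damped Bandit Newton Algorithm

The state of the algorithm consists of a strictly convex quadratic $\Phi$ and two lists $\mathcal S,\mathcal F$ of affine functions. From the state, define

$$A=[\Phi],\qquad \mu=\arg\min(\Phi+R),\qquad P=A+\nabla^2R(\mu),$$

$$U=\sum_{h\in\mathcal S}hh^\top,\qquad W=U+\sum_{h\in\mathcal F}hh^\top,\qquad \Pi=(-\mu\ \ I).$$

Thus $\Pi\bar x=x-\mu$. For a quadratic $\phi$, define

$$\tilde{\mathbb E}\phi=\phi(\mu)+\mathrm{tr}(A^{-1}[\phi]),\qquad \mathcal N(\phi)^2=\|\nabla\phi(\mu)\|_{P^{-1}}^2+\|A^{-1/2}[\phi]A^{-1/2}\|_F^2 .$$

The number $\tilde{\mathbb E}\phi$ is the mean of $\phi$ under any distribution with mean $\mu$ and covariance $A^{-1}$. No such distribution need exist on $\mathcal X$.

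**Exploration.** The algorithm asks either for an approximation of such a distribution, or for a valid inequality that these moments violate.

**Definition 5.** *Let $\alpha,\ell\ge1$. An $(\alpha,\ell)$-oracle returns one of the following.*

1. *A **cut**: a quadratic $\phi$ with $\phi\le0$ on $\mathcal X$, $\tilde{\mathbb E}\phi\ge1/2$ and $\mathcal N(\phi)\le2$.*
2. *A **design**: a finitely supported distribution on $\mathcal X-\mu$ with mean zero and covariance $\Sigma$ satisfying*
$$A^{-1}/\alpha\preceq\Sigma\preceq A^{-1},\qquad P^{-1}+\Pi W^{-1}\Pi^\top\preceq\ell\,\Sigma. \tag{1}$$

**Damping.** Given a design, let

$$\mathcal D(H)=H-(I-A\Sigma)\,H\,(I-\Sigma A).$$

For $H\succeq0$ we have $\mathcal D(H)\preceq H$. The matrix $\mathcal D(H)$ may be indefinite.

---

**Algorithm 1: Damped Bandit Newton**

**Input:** a learning rate $\eta$ and an $(\alpha,\ell)$-oracle.

Set $\rho=1/(2\sqrt{\alpha d})$ and $\Phi(x)=\|x\|^2/(3\nu)^2$. Set $\mathcal S=\{1,\frac{x_1}{3\nu},\dots,\frac{x_d}{3\nu}\}$ and $\mathcal F=\emptyset$.

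**For** $t=1,2,\dots$:

1. Repeat the first applicable step below until a design is returned.
   - *Square bonus.* If some $h(x)=\langle e,x-\mu\rangle$ with $\|e\|_{A^{-1}}=1$ has $h^\top U^{-1}h>1$, append it to $\mathcal S$ and set $\Phi\leftarrow\Phi-h^2/8$.
   - *Facet bonus (for Theorem 2 only).* If some $h=s_i/s_i(\mu)$ has $h^\top W^{-1}h>1$, append it to $\mathcal F$ and set $\Phi\leftarrow\Phi-h/8$.
   - *Oracle call.* If the oracle returns a cut $\phi$, set $\Phi\leftarrow\Phi+\phi/16$.
2. Draw $z,z'$ independently from the design. Put $w=\Sigma^{-1}z$ and $w'=\Sigma^{-1}z'$.
3. Play $y_t=\mu+\frac{z+z'}2$ with probability $\rho$, $y_t=\mu+z$ with probability $\rho$, and $y_t=\mu$ otherwise. Let $\iota_t,\iota_t'$ be the indicators of the first two cases.
4. Receive feedback $Y_t$ and set
$$\hat g_t=\rho^{-1}Y_t(4\iota_t-\iota_t')w,\qquad \hat H_t=\rho^{-1}Y_t\iota_t(ww'^\top+w'w^\top).$$
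5. Set $\Phi\leftarrow\Phi+\eta\hat f_t$, where
$$\hat f_t(x)=\langle\hat g_t,x-\mu\rangle+2\rho\,(x-\mu)^\top\mathcal D(\hat H_t)(x-\mu).$$

---

**Unknown Mis-specification.** If $\mathcal E$ is known, one takes $Y_t=f_t(y_t)$. Otherwise, a master algorithm runs $O(\log T)$ copies and gives them importance-weighted feedback (Appendix E). We say that feedback has *level* $\sigma\ge1$ if $|Y_t|\le\sigma$ and, conditionally on the past and on steps 1–3, $Y_t$ has mean $f_t(y_t)$ and second moment at most $\sigma$.

### 5.1. Importance of Damping and Facet Bonuses

This subsection is informal. Gradient noise contributes about $d\sqrt{T/\rho}$ to the regret, and learning the curvature contributes about $d^{3/2}\sqrt{\alpha\rho T}$. Our choice of $\rho$ makes both equal to $\alpha^{1/4}d^{5/4}\sqrt T$.

Without the second condition in (1), which the facet bonuses make attainable, the first term would grow by $\sqrt\alpha$. Without damping, the second term would. For $\alpha=\sqrt d$, either omission returns the bound to $d^{3/2}\sqrt T$.

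## 6. Analysis

Fix a budget $\bar{\mathcal E}\ge1$, a level $\sigma$, and a sufficiently large universal constant $C_0$. Set

$$n=d+\nu,\qquad \Lambda=C_0\Big(\ell+\frac\alpha d+\log\frac{nT}\delta\Big),$$

$$\eta=\frac1{\Lambda^2}\min\Big\{\sqrt{\frac{\rho}{\sigma T}},\ \frac{\sqrt{d/\alpha}}{\bar{\mathcal E}}\Big\},\qquad L=\Lambda\eta T .$$

Note that $L\le T$. If $\eta T<n\Lambda^2$, we replace Algorithm 1 by always playing $0$. Call a state *regular* if

$$\|x-\mu\|_A^2\le L\quad\text{and}\quad\|x-\mu\|_{\nabla^2R(\mu)}\le L\qquad\text{for all }x\in\mathcal X .$$

The oracle is only required to work in regular states where neither bonus step applies.

**Theorem 6 (Regret).** *Suppose the feedback has level $\sigma$. With probability at least $1-e^{-\Lambda/40}$, the following holds for every $t\le T$ with $\sum_{s\le t}\epsilon_s\le\bar{\mathcal E}$:*

$$\mathrm{Reg}_t\le\frac{2n\Lambda^2}\eta\le a\sqrt{\sigma T}+b\,\bar{\mathcal E},\qquad a=3n\Lambda^4(\alpha d)^{1/4},\quad b=2n\Lambda^4\sqrt{\alpha/d}.$$

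*Moreover, if Algorithm 1 is run, all its states up to round $t$ are regular and it has made $O(T)$ updates.*

The proof, in Appendix C, follows the potential

$$V=\min(\Phi+R)+\log\det A .$$

Loss updates raise $V$ by roughly $\eta$ times the cost of exploration. Cuts also raise $V$, and they do not raise $\Phi$ anywhere on $\mathcal X$. There are only $\tilde O(d)$ bonus steps, each lowering $V$ by at most a constant, yet together they dominate the estimation error at every comparator. Comparing the resulting bounds on $V$ gives both regularity and the regret bound.

## 7. Implementation

**Bonuses and Newton Update.** Finding a square bonus is an eigenvalue problem. Finding a facet bonus takes $m$ checks. Computing $\mu$ is a self-concordant minimization.

**Oracle.** The remaining step is provided by the following result, proved in Appendix D.

**Proposition 7.**

*(a) Every polytope has an oracle with $\alpha=O(\sqrt d\log m)$ and $\ell=O(\log m)$. It is always correct and runs in expected time $\mathrm{poly}(d,m,\log T)$.*

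*(b) Every convex body has an oracle with $\alpha=12$ and $\ell=24$, without facet bonuses. It uses $\mathrm{poly}(d,\log T)$ operations and maximizations of quadratics over $\mathcal X$.*

For an ellipsoid, the maximization in (b) is the trust-region problem, which is solvable in polynomial time.

## 8. Conclusion

On polytopes, quadratic structure lets a polynomial-time learner beat the $d^{3/2}\sqrt T$ rate known for general convex losses. The improvement holds against adaptive adversaries and degrades linearly with an unknown mis-specification.

**Future work.** It remains open whether polynomial time suffices for the bound of Theorem 3 on polytopes. It would also be useful to replace the ellipsoid method in our oracle by a practical procedure.

## Appendix A. Proof of Proposition 1

Write $q(\mu+z)=q(\mu)+\langle g,z\rangle+z^\top Hz$ and $\xi=\mathbb E[(z^\top Hz)w]$. By independence and centering,

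$$\mathbb E[q(\mu+z)w]=g+\xi,\qquad \mathbb E[q(\mu+\tfrac{z+z'}2)w]=g/2+\xi/4 .$$

This gives the first identity. In $\mathbb E[q(\mu+\frac{z+z'}2)ww'^\top]$, only the cross term $\frac12z^\top Hz'$ contributes. Its contribution is $\frac12\mathbb E[wz^\top]H\,\mathbb E[z'w'^\top]=H/2$, which gives the second identity. ∎

## Appendix B. Proof of Proposition 4

For $u$ uniform on the unit sphere and a fixed unit vector $e$, the spherical cap bound (Ball, 1997) states that

$$\Pr\big(|\langle e,u\rangle|>\sqrt{\lambda/d}\big)\le2e^{-\lambda/2}\qquad(\lambda>0). \tag{2}$$

Let $\mathcal X_u=\mathrm{conv}(\mathbb B_1\cup\{\pm ru\})$. In every round use $q(x)=\epsilon\sqrt{d/\lambda}\,\langle u,x\rangle$ and $f=q\cdot\mathbf 1\{|q|>\epsilon\}$. The oracle separates an exterior point $x$ by the normal $x/\|x\|$ whenever this is valid.

Run the learner on $\mathbb B_1$ with zero losses, independently of $u$. By (2), with probability at least $1/2$, all its queries and actions $x$ satisfy $|\langle x,u\rangle|\le\sqrt{\lambda/d}\,\|x\|$.

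On this event, the support function of $\mathcal X_u$ equals $1$ in each queried direction, and $f$ vanishes at each action. The run on $(\mathcal X_u,f)$ is therefore identical. Since $f(-ru)=-\epsilon r\sqrt{d/\lambda}$, averaging over $u$ completes the proof. ∎

## Appendix C. Proof of Theorem 6

### C.1. Intermediate Results

We use the elementary inequality

$$\omega(u)-cu\ge-c^2\qquad(u\ge0,\ 0\le c\le1/4). \tag{3}$$

It follows from $\omega(u)\ge\min\{u^2,u\}/4$.

**Lemma 8 (Stability).** *If $\mathcal N(\phi)\le1/4$, then $A/2\preceq A+[\phi]\preceq2A$, and replacing $\Phi$ by $\Phi+\phi$ increases $V$ by at least $\tilde{\mathbb E}\phi-\mathcal N(\phi)^2$.*

**Proof.** Let $C=A^{-1/2}[\phi]A^{-1/2}$, so $\|C\|\le1/4$. This gives the first claim, and also $\log\det(I+C)\ge\mathrm{tr}\,C-\|C\|_F^2$. By (P2) and the optimality of $\mu$,

$$(\Phi+\phi+R)(\mu+z)\ge(\Phi+R)(\mu)+\phi(\mu)+\langle\nabla\phi(\mu),z\rangle+\tfrac12\|z\|_A^2+\omega(\|z\|_{\nabla^2R(\mu)}).$$

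The last two terms sum to at least $\omega(\|z\|_P)$. By (3), the minimum increases by at least $\phi(\mu)-\|\nabla\phi(\mu)\|^2_{P^{-1}}$. Add the two estimates. ∎

The next lemma is the matrix Laplace transform argument (see Tropp, 2012) with an increasing normalization.

**Lemma 9 (Concentration).** *Let $\Delta_t$ be symmetric $k\times k$ martingale differences, and let $0\prec U_1\preceq U_2\preceq\cdots$ be predictable. Suppose that $D_t=U_t^{-1/2}\Delta_tU_t^{-1/2}$ satisfies*

$$\|D_t\|\le16\Lambda^{-2},\qquad\|\mathbb E_tD_t^2\|\le\Lambda^{-3}/T .$$

*Then, with probability at least $1-2ke^{-\Lambda/20}$, we have $\pm\sum_{s\le t}\Delta_s\preceq U_t/\Lambda$ for all $t\le T$.*

**Proof.** Let $\theta=\Lambda^2/16$ and $Z_t=U_t^{-1/2}(\sum_{s\le t}\Delta_s)U_t^{-1/2}$. Then $Z_t=KZ_{t-1}K^\top+D_t$ for the predictable contraction $K=U_t^{-1/2}U_{t-1}^{1/2}$. Contractions do not increase singular values, so

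$$\mathrm{tr}\cosh(\theta KZ_{t-1}K^\top)\le\mathrm{tr}\cosh(\theta Z_{t-1}).$$

Since $e^u\le1+u+u^2$ for $|u|\le1$, we have $\mathbb E_te^{\pm\theta D_t}\preceq e^{\Lambda/(256T)}I$. By the Golden–Thompson inequality, $e^{-\Lambda t/(256T)}\,\mathrm{tr}\cosh(\theta Z_t)$ is a supermartingale starting at $k$. If $\|Z_t\|\ge1/\Lambda$, it is at least $\frac12e^{\Lambda/16-\Lambda/256}$. Ville's inequality finishes the proof. ∎

### C.2. Main Argument

If $\eta T<n\Lambda^2$, the regret bound follows from $\mathrm{Reg}_t\le2T$. So assume $\eta T\ge n\Lambda^2$. Together with $\sigma\eta^2T\le\rho\Lambda^{-4}$, this gives

$$\sigma\eta\alpha L\le\Lambda^{-3}\alpha\rho\le\Lambda^{-2},\qquad \frac{\sigma^2\eta^2\ell\alpha L}{\rho^2}=\frac{\Lambda\ell\alpha}{\eta T}\Big(\frac{\sigma\eta^2T}{\rho}\Big)^2\le\Lambda^{-7}. \tag{4}$$

The initial state is regular by (P3). Stop the process as soon as it reaches an irregular state, or just before a round that would exceed the budget $\bar{\mathcal E}$. All martingale increments are set to zero after stopping. Thus every update considered starts from a regular state. A subscript $t$ refers to the state in which $y_t$ is drawn.

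**Step 1: The lists are short.** For $h=s_i/s_i(\mu)$, property (P1) gives

$$\|\nabla h\|_{\nabla^2R(\mu)^{-1}}\le1. \tag{5}$$

By regularity, every function appended to either list has $|h|\le1+L\le2T$ on $\mathcal X\supseteq\mathbb B_1$. Hence $\|h\|\le2T$.

Each addition at least doubles one of $\det U$ and $\det W$, and decreases neither. After $k$ additions, therefore,

$$2^k\le\big(9\nu^2(1+4kT^2)\big)^{2(d+1)}.$$

So $k=O(d\log(nT))$, and the two lists together never hold more than $d\Lambda$ functions.

Define the total bonus

$$B(x)=\sum_{h\in\mathcal S}h(x)^2+\sum_{h\in\mathcal F}h(x).$$

On $\mathcal X$, all its terms are nonnegative, and initially $B\le2$. When the oracle is called, no square bonus applies. This means

$$\Pi U^{-1}\Pi^\top\preceq A^{-1},\qquad\text{or equivalently}\qquad\|A^{1/2}\Pi U^{-1/2}\|\le1. \tag{6}$$

In particular, $\|x-\mu_t\|_{A_t}^2\le\bar x^\top U_t\bar x\le B(x)$ for $x\in\mathcal X$, where $B$ is taken at round $t$ or any later moment.

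**Step 2: The surrogate pays for exploration.** Let $H_t=[q_t]\succeq0$ and

$$\tilde q_t(x)=\langle\nabla q_t(\mu_t),x-\mu_t\rangle+2\rho(x-\mu_t)^\top\mathcal D(H_t)(x-\mu_t),\qquad c_t=\tilde{\mathbb E}\tilde q_t .$$

Since $2\rho\,\mathcal D(H_t)\preceq H_t$,

$$\tilde q_t(x)\le q_t(x)-q_t(\mu_t)\le2\qquad(x\in\mathcal X). \tag{7}$$

By (1), $\Sigma_tA_t\Sigma_t\preceq\Sigma_t$. Therefore

$$c_t=2\rho\,\mathrm{tr}\big(H_t(2\Sigma_t-\Sigma_tA_t\Sigma_t)\big)\ge\tfrac32\rho\,\mathrm{tr}(H_t\Sigma_t)=\mathbb E_tq_t(y_t)-q_t(\mu_t)\ge0. \tag{8}$$

**Step 3: Moments of the estimates.** Put $G_t=\eta(\ell\Sigma_t)^{1/2}\hat g_t$. Regularity and (1) give $\|z\|^2_{\Sigma_t^{-1}}\le\alpha L$. By (4),

$$\|G_t\|^2\le16\Lambda^{-7},\qquad\mathbb E_tG_tG_t^\top\preceq\frac{17\ell\sigma\eta^2}\rho I\preceq\frac{\Lambda^{-3}}TI. \tag{9}$$

Next put $C_t=A_t^{-1/2}[\eta\hat f_t]A_t^{-1/2}$. Let $u=A_t^{1/2}z$ and $v=A_t^{-1/2}w$, and define $u',v'$ likewise. The definition of $\mathcal D$ gives

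$$C_t=2\eta\iota_tY_t(Z+Z^\top),\qquad Z=vv'^\top-(v-u)(v'-u')^\top=uv'^\top+(v-u)u'^\top .$$

The covariance $\bar\Sigma$ of $u$ lies between $I/\alpha$ and $I$, and $v=\bar\Sigma^{-1}u$. So $u$ has covariance at most $I$ and norm at most $\sqrt L$. Both $v$ and $v-u$ have covariance at most $\alpha I$ and norm at most $\alpha\sqrt L$.

Thus $Z+Z^\top$ is a sum of four outer products $O$ of independent vectors, one of each kind. Each has nuclear norm at most $\alpha L$ and satisfies

$$\mathbb E\,OO^\top\preceq\alpha dI,\qquad\mathbb E(\mathrm{tr}\,O)^2\le\alpha d,\qquad\mathbb E(e^\top Oe)^2\le\alpha\quad\text{for }\|e\|=1. \tag{10}$$

Since $64\eta^2\sigma\rho\alpha d=16\eta^2\sigma/\rho\le\Lambda^{-3}/T$, we obtain

$$\|C_t\|_F,\ |\mathrm{tr}\,C_t|\le8\Lambda^{-2},\qquad\|\mathbb E_tC_t^2\|,\ \mathbb E_t(\mathrm{tr}\,C_t)^2\le\Lambda^{-3}/T. \tag{11}$$

Let $N_t=\mathcal N(\eta\hat f_t)^2$. By (1), $N_t\le\|G_t\|^2+\|C_t\|_F^2$. Hence

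$$N_t\le\Lambda^{-2},\qquad\mathbb E_tN_t\le2d\Lambda^{-3}/T. \tag{12}$$

By Proposition 1, the difference $\mathbb E_t\hat f_t-\tilde q_t$ comes only from $f_t-q_t$. In a direction $e$, the gradient bias is at most $5\epsilon_t\mathbb E|\langle w,e\rangle|\le5\epsilon_t\sqrt\alpha\|e\|_{A_t}$. The bias of the quadratic part is bounded by (10) and Cauchy–Schwarz. Using $8\rho\sqrt\alpha=4/\sqrt d$, we get

$$|\mathbb E_t\hat f_t(x)-\tilde q_t(x)|\le\epsilon_t\Big(5\sqrt{\alpha B(x)}+\frac{4B(x)}{\sqrt d}\Big),\qquad|\mathbb E_t\mathrm{tr}\,C_t-\eta c_t|\le4\eta\epsilon_t. \tag{13}$$

**Step 4: The bonus dominates the error.** Inserting $W_t^{-1}W_t$ expands the linear part of $\eta\hat f_t$ over the lists:

$$\eta\langle\hat g_t,x-\mu_t\rangle=\sum_{h\in\mathcal S_t\cup\mathcal F_t}h(x)\,\langle e_{h,t},G_t\rangle,\qquad e_{h,t}=(\ell\Sigma_t)^{-1/2}\Pi_tW_t^{-1}h .$$

Here $\|e_{h,t}\|\le1$, by (1) and $hh^\top\preceq W_t$.

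Number the functions in order of insertion. For each of the at most $d\Lambda$ positions, apply the scalar case of Lemma 9, with normalization $1$, to the increments $\langle e_{h,t},G_t-\mathbb E_tG_t\rangle$. These are taken to be zero before the position is filled. The hypotheses hold by (9).

A function never changes after insertion. So the accumulated noise of the linear part, at every $x\in\mathcal X$ simultaneously, is at most

$$\frac1\Lambda\sum_h|h(x)|\le\frac{B(x)}\Lambda+d .$$

We used $|h|\le1+h^2$ on $\mathcal S$, and $h\ge0$ on $\mathcal F$.

For the quadratic part, apply Lemma 9 to

$$\Delta_t=\Pi_t^\top A_t^{1/2}(C_t-\mathbb E_tC_t)A_t^{1/2}\Pi_t$$

with normalization $U_t$. The hypotheses follow from (6) and (11). The accumulated noise at $x$ is at most $B(x)/\Lambda$.

Finally, apply the scalar case to the centered versions of $\mathrm{tr}\,C_t$, $N_t/d$ and $\eta q_t(y_t)$. By (11)–(13) and $\eta\bar{\mathcal E}\le\sqrt d\,\Lambda^{-2}$, for every $t$,

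$$\sum_{s\le t}(\mathrm{tr}\,C_s-N_s)\ge\eta\sum_{s\le t}c_s-3d,\qquad\sum_{s\le t}\big(q_s(y_s)-\mathbb E_sq_s(y_s)\big)\le\frac1\eta. \tag{14}$$

The total failure probability is $O(d\Lambda)e^{-\Lambda/20}\le e^{-\Lambda/40}$. From now on, assume that all these bounds hold.

By (13), the accumulated bias of $\eta\hat f_s(x)$ is at most

$$\Lambda^{-2}\big(5\sqrt{dB(x)}+4B(x)\big)\le d+B(x)/\Lambda .$$

Noise and bias together therefore contribute at most $2d+3B(x)/\Lambda$ to $\Phi(x)$. The bonus steps have subtracted at least $(B(x)-2)/8$. Cuts are nonpositive on $\mathcal X$, and initially $\Phi\le1$. Hence, in every state reached, with sums over completed rounds,

$$\Phi(x)\le\eta\sum_s\tilde q_s(x)+4d\qquad(x\in\mathcal X). \tag{15}$$

**Step 5: The potential.** Each bonus step adds a function $\phi$ with $\tilde{\mathbb E}\phi=-1/8$ and $\mathcal N(\phi)\le1/8$. For facets, this uses (5). By Lemma 8 and (12):

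- a bonus step lowers $V$ by at most $1/4$;
- a cut raises $V$ by at least $1/32-1/64=1/64$;
- a loss update raises $V$ by at least $\mathrm{tr}\,C_t-N_t$.

Initially $V=-2d\log(3\nu)$. After $k$ cuts, Step 1 and (14) give

$$V\ge\eta\sum_sc_s+k/64-d\Lambda .$$

A regular state has $\|A\|\le L$, because $\mathcal X\supseteq\mathbb B_1$. By Lemma 8, every state reached, including a possible final irregular one, has $\|A\|\le2T$. Thus $\log\det A\le d\Lambda$, and

$$\min(\Phi+R)\ge\eta\sum_sc_s+k/64-2d\Lambda. \tag{16}$$

**Step 6: All states are regular.** Let $x\in\frac12\mathcal X$. Combining (P2), (P3), (7), (8), (15) and (16),

$$\|x-\mu\|_A^2+\omega(\|x-\mu\|_{\nabla^2R(\mu)})+k/64\le2\eta T+4d+\nu+2d\Lambda\le3\eta T .$$

For general $x\in\mathcal X$, write $x-\mu=2(x/2-\mu)-(0-\mu)$. Since $\omega(u)\ge(u-1)/2$, we get

$$\|x-\mu\|_A^2\le27\eta T\le L,\qquad\|x-\mu\|_{\nabla^2R(\mu)}\le18\eta T+3\le L .$$

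So no irregular state is reached. Also $k\le192\eta T$, and there are at most $d\Lambda\le\eta T$ bonus steps. Step 1 of the algorithm therefore terminates, and there are $O(T)$ updates in total.

**Step 7: Regret.** For $x\in\mathcal X$, let $x'=(1-1/T)x$. Then $R(x')\le\nu\log T$ and $q_s(x')\le q_s(x)+2/T$. By (7), (8), (15) and (16),

$$\eta\sum_{s\le t}\big(\mathbb E_sq_s(y_s)-q_s(x')\big)\le\eta\sum_{s\le t}\big(c_s-\tilde q_s(x')\big)\le2d\Lambda+4d+\nu\log T\le3n\Lambda .$$

With (14), this gives

$$\mathrm{Reg}_t\le\frac{3n\Lambda+1}\eta+2+2\bar{\mathcal E}\le\frac{2n\Lambda^2}\eta.\qquad\blacksquare$$

## Appendix D. Proof of Proposition 7

Fix a regular state in which neither bonus step applies. In Lemmas 10 and 12, use coordinates with $\mu=0$ and $A=I$. Then $\|z\|^2\le T$ and $\|z\|_P\le2T$ on $\mathcal X$.

For $\beta\ge1$, a *$\beta$-test* takes a matrix $M\succeq0$ and a convex quadratic $\psi$ with $1\le\psi\le4T$ on $\mathcal X$. It either finds $z\in\mathcal X$ with $\|z\|_M^2\ge\psi(z)$, or correctly reports that $\|z\|_M^2\le\beta\psi(z)$ on all of $\mathcal X$.

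### D.1. From a Test to a Design

**Lemma 10.** *With $\mathrm{poly}(d,\log(\beta T))$ calls to a $\beta$-test and to convex programs, one can find either a cut, or a finitely supported distribution on $\mathcal X$ with mean zero and covariance between $I/(12\beta)$ and $I$.*

**Proof.** Define

$$\Omega=\{(M,Q,v):M,Q\succeq0,\ \mathrm{tr}\,M=6\beta,\ \mathrm{tr}\,Q\le1,\ \|v\|_{P^{-1}}\le1\}.$$

For $\zeta=(M,Q,v)\in\Omega$, let $\mathcal G(z,\zeta)=\|z\|_M^2-\|z\|_Q^2-\langle v,z\rangle$. This is linear in $\zeta$, and $|\mathcal G|\le9\beta T$ on $\mathcal X\times\Omega$.

*One query.* Given $\zeta$, put $\psi(z)=2+\|z\|_Q^2+\langle v,z\rangle$. If $\min_{\mathcal X}\psi\le1$, the minimizer has $\mathcal G(z,\zeta)\ge1$. Otherwise call the test. Any point it finds also has $\mathcal G(z,\zeta)\ge1$. If it finds none, then

$$\phi(z)=\frac{\|z\|_M^2-\beta\psi(z)}{6\beta}$$

is a cut. Indeed, $\phi\le0$ on $\mathcal X$, while $\tilde{\mathbb E}\phi=1-(2+\mathrm{tr}\,Q)/6\ge1/2$ and $\mathcal N(\phi)^2\le(1/6)^2+(7/6)^2$.

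*Collecting points.* Run the ellipsoid method in the affine hull of $\Omega$, stopping if a cut is found. At a center in $\Omega$, use the point $z$ obtained above and keep the half-space $\{\mathcal G(z,\cdot)\le1\}$. Separate other centers from $\Omega$.

Suppose some $\zeta_0\in\Omega$ has $\mathcal G(z,\zeta_0)\le1/2$ for all points collected. Then the set $\zeta_0+(\Omega-\zeta_0)/(36\beta T)$ survives every step. In the variables $(M/\beta,Q,P^{-1/2}v)$, the ratio of the outer and inner radii of $\Omega$ is polynomial in $d$. The volume decrease therefore rules this out after $\mathrm{poly}(d,\log(\beta T))$ steps.

By the minimax theorem, some distribution $p$ on the collected points has $\mathbb E_p\mathcal G(z,\zeta)\ge1/2$ for all $\zeta\in\Omega$. With $e=\mathbb E_pz$ and $S=\mathbb E_pzz^\top$, this says

$$6\beta\lambda_{\min}(S)\ge\tau:=\tfrac12+\|S\|+\|e\|_P .$$

Such a $p$ can be found by convex programming.

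*Centering.* Give weight $1/(2\tau)$ to $p$. If $e\ne0$, give weight $\|e\|_P/(2\tau)$ to the point $-e/\|e\|_P$, which lies in $\mathcal X$ by (P1). These weights sum to at most one; put the remainder at $0$.

The result has mean zero. Its covariance is at least $S/(2\tau)\succeq I/(12\beta)$. Since $\|e\|\le\|e\|_P$, the covariance has norm at most $(\|S\|+\|e\|_P)/(2\tau)\le1$. ∎

### D.2. A Test for Polytopes

Let $\kappa=2\log(8md)$, so that $\kappa\ge4$.

**Lemma 11.** *Let $c\in\mathcal X$ and $\Gamma\succeq0$ satisfy $\|\nabla s_i\|_\Gamma\le s_i(c)$ for all $i$. In expected polynomial time, one can find a symmetric distribution on at most $2d$ points of $\mathcal X-c$ with covariance $\Gamma/\kappa$.*

**Proof.** Draw a uniformly random orthonormal basis $(o_j)$. The uniform distribution on the points $\pm\sqrt{d/\kappa}\,\Gamma^{1/2}o_j$ has covariance $\Gamma/\kappa$. By (2), these points all lie in $\mathcal X-c$ except with probability $2mde^{-\kappa/2}=1/4$. Repeat until they do. ∎

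**Lemma 12.** *A polytope has a $\beta$-test with $\beta=4\kappa\sqrt d$ that runs in expected time $\mathrm{poly}(d,m,\log T)$.*

**Proof.** Consider each power of two $\tau\in[1,8T]$ for which $\mathcal X_\tau=\mathcal X\cap\{\psi\le\tau\}$ is non-empty. Let $\mathcal C_\tau=\{\theta\bar z:\theta\ge0,\ z\in\mathcal X_\tau\}$, a cone described by linear and second-order constraints. Over matrices

$$X=\begin{pmatrix}1&c^\top\\c&cc^\top+S\end{pmatrix}\succeq0,$$

solve

$$\max\ \|c\|_M^2+\mathrm{tr}(MS)\quad\text{subject to}\quad\psi(c)+\mathrm{tr}([\psi]S)\le\tau,\qquad Xs_i\in\mathcal C_\tau\ \ (i\le m). \tag{17}$$

The objective and the first constraint are linear in $X$, so this is a semidefinite program. Every matrix $\bar z\bar z^\top$ with $z\in\mathcal X_\tau$ is feasible.

Since $Xs_i=(s_i(c),\,s_i(c)c+S\nabla s_i)$, feasibility implies $c\in\mathcal X_\tau$. For each $i$, it also implies that either $s_i(c)=0$ and $S\nabla s_i=0$, or

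$$c_i:=c+S\nabla s_i/s_i(c)\in\mathcal X_\tau .$$

As the $\nabla s_i$ span $\mathbb R^d$, the feasible set is compact. Take an optimal solution.

*First candidates.* Check whether $c$ or some $c_i$ satisfies $\|z\|_M^2\ge\psi(z)$. If none does, all of them have $\|z\|_M^2\le\tau$. Hence

$$\|S\nabla s_i\|_M^2\le4\tau\,s_i(c)^2\qquad(i\le m).$$

*Second candidates.* Put $\tilde M=S^{1/2}MS^{1/2}$, $r=\max\{4\tau,\|\tilde M\|\}$ and $\Gamma=SMS/r$. Then $\Gamma\preceq S$, and Lemma 11 applies to $(c,\Gamma)$. Let $u$ have the resulting distribution. We have

$$\mathbb E\psi(c+u)\le\psi(c)+\mathrm{tr}([\psi]S)\le\tau,\qquad\mathbb E\|c+u\|_M^2\ge\frac{\mathrm{tr}(M\Gamma)}\kappa=\frac{\|\tilde M\|_F^2}{r\kappa}.$$

Check the points $c+u$. If none succeeds, then $\|\tilde M\|_F^2\le r\kappa\tau$. For either value of $r$, this gives $\|\tilde M\|_F\le\kappa\tau$. The value of (17) is then at most

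$$\tau+\sqrt d\,\|\tilde M\|_F\le2\kappa\sqrt d\,\tau .$$

Each $z\in\mathcal X$ lies in some $\mathcal X_\tau$ with $\tau\le2\psi(z)$. If no candidate succeeds at any level, then $\|z\|_M^2\le4\kappa\sqrt d\,\psi(z)$ on $\mathcal X$. ∎

### D.3. Completing the Oracle

Return to the original coordinates and let $\Gamma=P^{-1}+\Pi W^{-1}\Pi^\top$. By (6), $\Gamma\preceq2A^{-1}$.

*Part (b).* Exact maximization of $\|z\|_M^2-\psi(z)$ is a $1$-test. Lemma 10 gives a cut, or a distribution with $A^{-1}/12\preceq\Sigma\preceq A^{-1}$. In the latter case $\Gamma\preceq24\Sigma$.

*Part (a).* Apply Lemma 10 with the test of Lemma 12. If it gives a cut, return it. Otherwise, call its distribution $p_1$.

For $h=s_i/s_i(\mu)$, the vector $\Pi^\top\nabla h$ represents the function $h-1$. Both $h$ and the constant function $1$ have $W^{-1}$-norm at most one: the first because no facet bonus applies, and the second because it belongs to $\mathcal S$. Together with (5), this gives $\|\nabla h\|_\Gamma^2\le1+4=5$.

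Lemma 11, applied to $(\mu,\Gamma/5)$, gives a symmetric distribution $p_2$ with covariance $\Gamma/(5\kappa)\preceq A^{-1}$. The mixture $(p_1+p_2)/2$ is a design with $\alpha=96\kappa\sqrt d$ and $\ell=10\kappa$. ∎

## Appendix E. Proof of Theorems 2 and 3

**The master algorithm.** Let $J=\lceil\log_2(2T)\rceil$ and $\gamma=1/(a\sqrt T)$, with $a$ from Theorem 6. Copy $j\le J$ of Algorithm 1 has budget $2^j$ and level $\sigma_j$, initially $1$. Maintain $\Theta\in\mathbb R^J$, initially zero, and let $\pi$ minimize

$$F(\pi)=\langle\Theta,\pi\rangle-\sum_j\log\pi_j$$

over the probability simplex. Each round has three steps.

1. While some $\pi_j<1/\sigma_j$: subtract $\sigma_j/4$ from $\Theta_j$, double $\sigma_j$, restart copy $j$ at its new level, and recompute $\pi$.
2. Every copy proposes an action $y_{t,j}$. Draw $j_t\sim\pi$ and play $y_t=y_{t,j_t}$.
3. Give copy $j$ the feedback $Y_{t,j}=\mathbf 1\{j=j_t\}f_t(y_t)/\pi_j$, and add $\gamma Y_{t,j}$ to $\Theta_j$.

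The feedback of copy $j$ has level $\sigma_j$.

**Regret against a copy.** Apply (3) and (P2) to the logarithmic barrier. Adding $\theta$ to $\Theta_j$, where $|\theta|\pi_j\le1/4$, raises $\min F$ by at least $\theta\pi_j-\theta^2\pi_j^2$. Hence, at every moment,

$$\min F\ge\gamma\sum_sf_s(y_s)-\gamma^2T-\sum_k\log_2\sigma_k .$$

Apply Lemma 9 to $\gamma(Y_{s,j}-f_s(y_{s,j}))$, normalized by the level of copy $j$ in round $s$. The normalized increments are at most $2\gamma$ in size and have variance at most $\gamma^2$. Except with probability $2Je^{-\Lambda/20}$, at all times and for all $j$,

$$\Theta_j\le\gamma\sum_sf_s(y_{s,j})+\frac{\sigma_j}\Lambda-\frac{\sigma_j-1}4\le\gamma\sum_sf_s(y_{s,j})+\frac14-\frac{\sigma_j}8 .$$

Evaluate $F$ at the distribution that puts weight $1-1/T$ on $j$ and spreads the rest uniformly over all copies. Comparing with the lower bound on $\min F$ gives

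$$\gamma\sum_s\big(f_s(y_s)-f_s(y_{s,j})\big)\le2+J\log(JT)+\sum_k\log_2\sigma_k-\frac{\sigma_j}{16}. \tag{18}$$

The left side is at least $-2T$. Taking $j$ with the largest level shows that $\max_j\sigma_j=O(T)$. So the loop terminates, and each copy is restarted $O(\log T)$ times.

**Total regret.** Apply Theorem 6 conditionally at the start of each of the $O(\log^2T)$ possible runs with level $O(T)$. For this purpose, a run that has been replaced may be continued with exact feedback.

Since $\mathcal E\le2T$, some copy $j$ has $\mathcal E\le2^j\le2+2\mathcal E$. None of its runs exceeds its budget. Summing over these runs, its regret is at most

$$4a\sqrt{\sigma_jT}+O(\log T)\,b\,(1+\mathcal E).$$

Add (18) divided by $\gamma$, and use $4\sqrt{\sigma_j}-\sigma_j/16\le64$. This yields

$$\mathrm{Reg}_T=O(\log^2T)\,a\sqrt T+O(\log T)\,b\,(1+\mathcal E).$$

For large $C_0$, the failure probabilities above sum to at most $\delta/2$.

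For polytopes, $n=\tilde O(d)$, and Proposition 7(a) gives $\Lambda=\tilde O(1)$, $a=\tilde O(d^{11/8})$ and $b=\tilde O(d^{3/4})$. For general bodies, Proposition 7(b) gives $a=\tilde O(d^{5/4})$ and $b=\tilde O(\sqrt d)$.

**Running time.** In the polytope and ellipsoid cases, limit each run to the $O(T)$ updates allowed by Theorem 6. Limit each call of Lemma 11 to $\lceil\Lambda\rceil$ trials, and each oracle call to the resulting polynomial time bound. A run that exceeds a limit, or meets an undefined operation, proposes $0$ until it is restarted.

The probability that some call of Lemma 11 in a regular state exhausts its trials is at most $\delta/2$. Otherwise, on the event above, the limits never affect the copy $j$ used in the regret bound. Finally, let the master play $0$ forever if a level exceeds the bound $O(T)$ derived from (18), which also does not happen on that event. The stated running times then hold on every execution. ∎
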